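# An $r^{1/c}\,\mathrm{poly}\log n$ Approximation for Maximum Node Disjoint Steiner Trees with Congestion $c\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the routing of multi-terminal nets in undirected graphs. Given weighted nets with at most $r$ terminals each, we wish to connect a maximum weight subset of them by trees so that no node lies in more than $c$ trees. For every $c\ge 2$ we give a randomized polynomial time algorithm that routes weight $\Omega(\mathrm{OPT}/(r^{1/c}\,\mathrm{poly}\log n))$. Here OPT is the value of the best fractional packing of trees, and $n$ counts nodes and nets. For every fixed $c$ the exponent $1/c$ is optimal, both as an integrality gap and, unless $NP\subseteq BPP$, as an approximation ratio. Poly-logarithmic ratios were known for $r=2$, while randomized rounding loses $n^{1/c}$ for general nets. The main step shows that after sampling and rerouting, any three or more nets sharing a node are confined to one of a few small sets of nets.

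## 1 Introduction

An instance of Maximum Node Disjoint Steiner Trees (MNDT) is an undirected graph $G=(V,E)$ with *nets* $N_1,\dots,N_k\subseteq V$ and weights $w_i\ge0$, where $1\le |N_i|\le r$. A net is *routed* by a tree containing it. A routing has *congestion* $c$ if each node lies in at most $c$ of its trees. We seek to maximize the routed weight. Throughout, $n=|V|+k$.

The case $r=2$ is Maximum Node Disjoint Paths. With $c=1$ its flow relaxation has gap $\Omega(\sqrt n)$ [15], but a little congestion changes the picture. Chuzhoy [10] found a poly-logarithmic approximation with constant edge congestion, and Chuzhoy and Li [11] lowered the constant to 2. Chekuri and Ene [5] obtained constant node congestion, later lowered to 2 by Chekuri and Chuzhoy [4].

Chekuri and Ene ask how congestion trades off against the integrality gap, and their main tool is a packing of trees with prescribed leaf sets. We take up their question when the demands themselves are trees, as in VLSI routing and multicast. Randomized rounding [25, 29] bounds the gap by $O(n^{1/c})$. We know of no earlier improvement in general graphs for $r\ge3$. We show that $n$ can be replaced by the size of a net.

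**Theorem 1.1.** *There is a randomized polynomial time algorithm that, given an instance of* MNDT *and an integer $c\ge2$, with high probability routes weight $\Omega(\mathrm{OPT}/(r^{1/c}\,\mathrm{poly}\log n))$ with congestion $c$. Here* OPT *is the optimum of the relaxation **NDT-LP** of Section 2, and the exponent of the logarithm is an absolute constant.*

Thus congestion 2 gives a poly-logarithmic ratio for nets of poly-logarithmic size, and congestion $2+\lceil\log r/\log\log n\rceil$ does so for all nets. The exponent of the logarithm is large and we do not optimize it. For $r=2$ the known bounds are stronger, since they depend only on $k$.

The dependence on $r$ is optimal, because MNDT contains set packing.

**Proposition 1.2.** *Fix $c\ge2$ and $\varepsilon>0$. The integrality gap with congestion $c$ is $\Omega(r^{1/c})$. Unless $NP\subseteq BPP$, no randomized polynomial time algorithm with congestion $c$ has ratio $r^{1/c-\varepsilon}\,\mathrm{poly}\log n$, even against the best routing with congestion 1.*

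Some poly-logarithmic factor is also needed for constant $c$, already when $r=2$ [2].

**Rerouting and sparse packing:** The ratio $r^{1/c}$ is familiar from packing problems in which each item uses $r$ resources [3]. A tree with $r$ terminals may use almost all nodes of $G$. The next theorem says that, once two trees may share a node, it behaves as though it used only $r\,\mathrm{poly}\log n$ resources.

**Theorem 1.3.** *Suppose that we are given a routing of all nets with congestion at most $\lceil\log_2^2 n\rceil$. Let $I$ contain each net independently with a suitable probability $p=1/\mathrm{poly}\log n$. With high probability we can find, in polynomial time, a new tree for each $i\in I$ and a list of $r\,\mathrm{poly}\log n$ subsets of $I$, said to be* watched *by $i$, with the following properties.*

- *Each watched set has size $\mathrm{poly}\log n$.*
- *If $A\subseteq I$, $|A|\ge3$, and the new trees of $A$ share a node, then some net in $A$ watches a set containing $A$.*

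### 1.1 High-level Overview of Algorithm and Technical Contribution

Algorithms for pairs begin with a well-linked decomposition [7] and route a small fraction of the pairs. A net needs all of its connections, and these may lie in many parts of the graph and at many scales. We must therefore build routing structures at all scales at once, with total congestion 2.

**Clusters and pieces:** Deleting terminals and branch nodes leaves paths whose union has small degree. We partition this graph recursively. A cluster is split into pieces with small, well-linked boundaries, so that the contracted graph is either small or highly connected. This follows the contraction arguments of Andrews [1] and Chuzhoy [10].

**Colors:** In the highly connected case we build a poly-logarithmic number of connected subgraphs, called colors, with total congestion 2. Each color carries single-commodity flows across the whole cluster. Splitting a graph into sparse copies is an idea of Rao and Zhou [26]; ours are built from short random walks. They cross one another inside the pieces by means of the clique minors of Reed and Wood [27]. An entropy version of the cut-matching game [19, 18] then joins each required pair by a few paths, called links, each lying within one color.

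**Keeping the levels apart:** A link may enter a piece that has colors of its own. Few links do so, and we reroute them to touch few of those colors. The other colors remain free, so congestion does not accumulate with depth. The short walks leading to the links are connected recursively. Only these walks need to be watched.

**Other Related Work:** Packing many Steiner trees for one terminal set is a different problem; see [21] for the edge-disjoint case and [9, 8] for the element-disjoint case. Our proof does not use the routing theorems of [4, 5, 10, 11, 26].

**Organization:** Section 2 collects the tools. Section 3 proves the three statements above, assuming a theorem that builds the colors and a theorem that routes through them. These are proved in Sections 4 and 5.

## 2 Preliminaries and Setup

Let $\Lambda=\lceil\log_2^2n\rceil$, and assume that $n$ is large. We use parameters
$$h=\Lambda^{C},\qquad B=h^{30},$$
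where $C$ is a sufficiently large absolute constant. The notation $\tilde O,\tilde\Omega$ hides powers of $\Lambda$ *whose exponents do not depend on $C$*. Thus $h$ exceeds every $\tilde O(1)$ quantity below. The term "polylog" allows dependence on $C$. In the proofs, "w.h.p." means with probability $1-n^{-\omega(1)}$.

For a weighted graph $W$, we write $W(S)$ for the weight of the cut $S$. A node set is *connected* if it induces a connected subgraph. Two sets are *adjacent* if an edge joins them.

**LP relaxation:** Let $\mathcal T_i$ be the set of trees containing $N_i$.

$$(\textbf{NDT-LP})\qquad \max\ \sum_i w_i\sum_{T\in\mathcal T_i}f_i(T)\quad\text{s.t.}\quad \sum_i\ \sum_{T\in\mathcal T_i:\,v\in T}f_i(T)\le1\ \ (v\in V),\qquad f\ge0 .$$

The pricing problem is node-weighted Steiner tree, which has an $O(\log n)$-approximation [20]. Hence a solution of value $\Omega(\mathrm{OPT}/\log n)$ can be found in polynomial time [14].

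**The doubled graph:** The graph $\hat G$ has two copies of every node, in *layers* 1 and 2. Distinct copies of equal or adjacent nodes are adjacent. We write $\hat X$ for the set of copies of the nodes in $X$. Disjoint connected sets in $\hat G$ project to connected sets with congestion 2 in $G$.

**Linked sets:** Let $K$ be a connected graph of maximum degree at most $2\Lambda$, and let $X$ be a proper subset of its nodes. Let $d(X)$ be the number of edges leaving $X$. Their ends in $X$ are the *ports* of $X$. The *port weight* of $X'\subseteq X$ is the number of these edges with an end in $X'$. We call $X$ *linked* if every partition of $X$ into sets of port weights $d_1,d_2$ cuts at least $\min(d_1,d_2)/\Lambda^2$ edges. A linked set is connected. The following lemma is standard [24, 10].

**Lemma 2.1.** *If $d(Y)\le B$, we can partition $Y$ in polynomial time into linked sets $X$ with $d(X)\le d(Y)$ and $\sum_X d(X)\le 2d(Y)$.*

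**Proof:** If a current set is not linked, the algorithm of [22] finds a cut in it with at most $\min(d_1,d_2)/\Lambda$ edges. Split along this cut. Neither part has a larger boundary, and $\sum_X d(X)(1+\log d(X)/\log B)$ does not increase. □

**Cuts:** We use Karger's bound [17]: a graph on $N$ nodes has at most $N^{2a}$ cuts of weight at most $a$ times the minimum. We also use Räcke's decomposition [24] in the following form.

**Theorem 2.2** ([16]). *Given a weighted graph $W$ on $N$ nodes, we can compute in polynomial time a tree whose leaves are the nodes of $W$, with the following property. Call a cut of $W$ a* tree cut *if it arises by deleting one tree edge. If every tree cut $S$ separates at most $\kappa W(S)$ members of a multiset of pairs, then every cut $S$ separates $O(\kappa\log^3N)\,W(S)$ of them.*

**Cliques:** A *clique model* is a family of disjoint, connected, pairwise adjacent sets. A *separation* $(A,A')$ covers the nodes and has no edge between $A\setminus A'$ and $A'\setminus A$. Its *order* is $|A\cap A'|$. Given a model, the separation *cuts off* $S$ if $S\subseteq A$ and some set of the model lies in $A'\setminus A$. The next lemma is due to Robertson and Seymour [28]. We recall its proof to obtain the exact form we need.

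**Lemma 2.4.** *Suppose that a clique model has at least $2|S|$ sets and that no separation of order less than $|S|$ cuts off $S$. Then we can find in polynomial time a clique model with $|S|$ sets, each containing one node of $S$.*

**Proof:** Call a set *free* if it avoids $S$. We allow a weaker kind of model: free sets are connected and adjacent to all other sets, and every component of a non-free set meets $S$. We induct on the number of nodes.

Suppose that a separation $(A,A')$ of order $|S|$ cuts off $S$, and that $S'=A\cap A'\neq S$. Menger's theorem joins $S$ to $S'$ by disjoint paths inside $A$. Every set meets $A'$, since it equals or is adjacent to a free set in $A'\setminus A$. The traces of the sets on $A'$ form a weak model for $S'$ that satisfies the hypothesis, so induction applies.

Otherwise, contracting an edge inside a free set preserves the hypothesis. We may therefore assume that the free sets are single nodes. They form a clique of size at least $|S|$, and Menger's theorem joins $S$ to this clique. □

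## 3 The Rerouting Algorithm

Prune the given trees so that all leaves are terminals. The *key nodes* of a tree are its terminals and its nodes of degree at least 3. There are fewer than $2r$ of them. Deleting them leaves fewer than $2r$ paths, the *strands* of the net. It suffices to keep the key nodes and reconnect the two ends of each strand.

Let $G_0$ be the graph on $V$ formed by the edges of all strands. It has maximum degree at most $2\Lambda$. In what follows, a subset of $V$ also denotes the subgraph that it induces in $G_0$.

### 3.1 Clusters and pieces

Suppose that a connected set $K$ is partitioned into *pieces*. Let $\Gamma$ be the loopless multigraph obtained by contracting them. Write $d(x)$ for degrees in $\Gamma$, $\mathrm{vol}(S)=\sum_{x\in S}d(x)$, and $P$ for the lazy random walk on $\Gamma$.

**Lemma 3.1.** *If $|K|\ge2$, we can partition $K$ in polynomial time into linked pieces $x$ with $|x|\le|K|/2$ and $d(x)\le B$, such that either $\mathrm{vol}(\Gamma)\le B^2$ or both of the following hold.*

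1. *$P^t(x,y)\le 2d(y)/B$ for all $x,y$ and $t\ge\Lambda$.*
2. *$\Gamma(S)\ge\min\{B,\mathrm{vol}(S),\mathrm{vol}(\bar S)\}/(2\Lambda)$ for every cut $S$.*

We call $K$ *narrow* in the first case and *wide* in the second.

**Proof:** Start with singletons. Call $S$ *bad* if $\Gamma(S)<\min\{B,\mathrm{vol}(S)/2,\mathrm{vol}(\bar S)/2\}$. Given a bad cut, apply Lemma 2.1 to the union of the pieces on a side with at most $|K|/2$ nodes. This lowers $\mathrm{vol}(\Gamma)$. So it suffices, when $\mathrm{vol}(\Gamma)>B^2$, to find a bad cut or to verify (1) and (2).

For (1) we follow [23]. Fix $x$, and put $f_t(y)=P^t(x,y)/d(y)$ and $g_t=(f_t-1/B)_+$. The support of $g_t$ has volume at most $B$. Check all level sets of $g_t$ for $t\le\Lambda$. If none is bad, each has conductance at least $1/2$. Since $g_{t+1}\le Pg_t$, Cheeger's inequality in $\ell_2(d)$ gives
$$\|g_{t+1}\|^2\le\langle g_t,Pg_t\rangle\le\tfrac{15}{16}\|g_t\|^2.$$
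Hence $g_\Lambda\le1/B$. As $\max f_t$ does not increase with $t$, (1) follows.

Next, for each $x,y$, use a minimum cut computation to test whether
$$\Gamma(S)\ge\tfrac B4\left(P^\Lambda(x,S)-P^\Lambda(y,S)\right)\quad\text{for all }S.$$
By (1), a violating cut is bad. Suppose that there is none, and let $\Gamma(S)\le\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}/(2\Lambda)$. A walk started in proportion to degree on either side leaves that side within $\Lambda$ steps with probability at most $1/4$. So some $x,y$ make the difference above at least $1/2$, and $\Gamma(S)\ge B/8$. This proves (2). □

Apply the lemma recursively to the components of $G_0$. The components and all resulting pieces are the *clusters*. They form a forest of depth at most $\log_2n$ whose leaves are the single nodes.

### 3.2 Colors and detours

Let $\mu=(\mu_x)$ assign to each piece a distribution on a finite set. For a subset $S$ of that set, let $\rho^\mu_S(x,y)$ be the probability that $S$ separates independent samples from $\mu_x$ and $\mu_y$. This function satisfies the triangle inequality. Let $\Gamma^\mu$ be the expected image of $\Gamma$ when the ends of each edge are mapped independently by $\mu$. Thus
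$$\Gamma^\mu(S)=\sum_{xy\in E(\Gamma)}\rho^\mu_S(x,y).$$

**Theorem 3.2.** *For a wide cluster $K$ we can compute the following w.h.p. in polynomial time.*

*(a) A set of* stations*, each located at a piece, and for each piece $x$ a distribution of walks in $\Gamma$, called* approaches*, of length at most $\Lambda$ from $x$ to a station. Let $\nu_x$ be the law of that station. The minimum cut of $\Gamma^\nu$ is $\tilde\Omega(B)$, and for each piece $y$,*
$$\sum_x d(x)\Pr[\text{the approach from }x\text{ visits }y]\le4B^2 .$$

*(b) A clique model $C_1,\dots,C_h$ in $\hat K$, whose sets are called* colors*. For each color $j$ and station $z$, an* access walk *in $\Gamma$ of length at most $B$ from $z$ to the piece of a node $a_j(z)\in C_j$. For each $j$, every piece is visited by $\tilde O(1)$ access walks and contains at most one of the nodes $a_j(z)$.*

*These objects have a further property. For $\kappa\ge1$, call a multiset $D$ of pairs of distinct stations* $\kappa$-light *if every cut $S$ separates at most $\kappa\Gamma^\nu(S)/B$ of its pairs. Regard the $2|D|$ ends of the pairs as distinct* tokens*.*

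*(c) If $D$ is $\kappa$-light, each station has at most $\kappa$ tokens. Given a color $j$ and a real number $y_u$ for each token $u$, we can find a matching of tokens with*
$$\sum_{uv\text{ matched}}|y_u-y_v|\ \ge\ \tilde\Omega(1/\kappa)\sum_{uv\in D}|y_u-y_v| ,$$
*and for each matched pair $uv$ a path in $C_j$ from $a_j(u)$ to $a_j(v)$. No piece meets two of these paths.*

A *hop* from a station $z$ to a station $z'$ consists of the access walks of $z$ and $z'$ for some color $j$, and a path in $C_j$ from $a_j(z)$ to $a_j(z')$. This path is a *link*.

**Theorem 3.3.** *For every $\kappa=\tilde O(1)$ there is $R=\tilde O(1)$ with the following property. Given a $\kappa$-light multiset $D$ and any $R$ colors, we can w.h.p. join every pair of $D$ by a chain of at most $R$ hops in these colors. All the links are disjoint. Each piece meets at most $R$ links and the access walks of $\tilde O(1)$ hops.*

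The next lemma lets old links pass through a cluster while touching few of its colors. It is a stable matching argument in the style of [12, 11].

**Lemma 3.4.** *Let $Q_1,\dots,Q_m$ be disjoint paths and let $C_1,\dots,C_h$ be a clique model with $h\ge12m^2$. In polynomial time we can find disjoint paths $Q_i'\subseteq Q_i\cup\bigcup_jC_j$, with the same ends as the $Q_i$, that together meet at most $10m^2$ of the sets $C_j$.*

**Proof:** All sets are initially *live*. While some unfixed path meets at most $4m$ live sets, fix that path and kill those sets. At most $4m^2$ sets die. Each remaining path meets more than $4m$ live sets. From each of its ends, take the shortest segment that meets $2m$ live sets. The two segments are disjoint.

The segments meet at most $4m^2$ live sets, the *front* sets. Assign each front set its own *exit*, a live set that is not a front set. Root a spanning tree of the front set at a node adjacent to its exit.

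Put a pointer at the start of each segment. When a pointer is placed on a node of a front set, that node is *visited*. A front set *holds* the pointer at its visited node of least depth, keeping the earlier one in a tie. While some pointer is not held, advance it. Every visited set holds exactly one pointer, and there are at most $2m$ pointers. So a pointer that is not held has visited fewer than $2m$ sets, and it can advance.

In the end all pointers are held, by distinct sets. Follow each segment to its pointer, and then follow the tree to its root. By the choice of the held node, this tree path contains no other visited node. Finally, join the two halves of each path through their two exits, which are adjacent. The paths meet only dead sets, front sets and at most $2m$ exits. □

### 3.3 Routing through the clusters

**Proof of Theorem 1.3:** Build the clusters, and apply Theorem 3.2 to each wide one. Then sample $I$ with $p=B^{-3}$.

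A *request* at a cluster $K$ is a set of pairs of nodes of $K$, owned by a net of $I$. Assign each strand with at least one edge to the smallest cluster containing it. For $i\in I$, the end pairs of its strands assigned to $K$ form a *fresh* request at $K$. All other requests will be *inherited* from the parent cluster.

We process the non-singleton clusters from the top down. At $K$ we join each pair of each request by links and by walks in $\Gamma$. Represent each station by a fixed node of its piece. A walk in $\Gamma$ between two given nodes then consists of edges of $G_0$ and of *gaps*, which are pairs of nodes in one piece. The gaps that a request leaves in a piece form one inherited request at that piece, *derived* from the first and with the same owner. All links created in the process will be disjoint in $\hat G$.

*Narrow clusters.* Join each pair by a path in $\Gamma$. At most $\Lambda B^2$ strands are assigned to $K$, so w.h.p. there are at most $\Lambda$ fresh requests.

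*Wide clusters.* First apply Lemma 3.4 to the existing links that meet $\hat K$, and discard the colors they now touch. Next, send each end of each pair to a station by an independent approach.

We then thin out each request. Apply Theorem 2.2 to $\Gamma^\nu$, and take the union of the tree paths between the request's station pairs. In each component of this union, pair up consecutive stations of the request in depth-first order. Joining the new pairs joins the old ones, and their number at most doubles. A tree cut separates at most two new pairs, and none unless it separated an old pair.

Fix a tree cut $S$. Every strand assigned to $K$ gives a walk in $\Gamma$ with at least one edge, and each edge lies on at most $\Lambda$ strands. By the triangle inequality, the expected number of fresh requests having a pair separated by $S$ is at most $p\Lambda\Gamma^\nu(S)$. Different nets are independent. So w.h.p. this number is
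$$O\big(p\Lambda\Gamma^\nu(S)+\Lambda\big)=\tilde O\big(\Gamma^\nu(S)/B\big),$$
where we used the minimum cut bound in (a). By Theorem 2.2, the new pairs of all fresh requests together are $\tilde O(1)$-light. The new pairs of any single inherited request are also $\tilde O(1)$-light, as $2=\tilde O(\Gamma^\nu(S)/B)$.

Apply Theorem 3.3 once to all the fresh requests, and once to each inherited request. Each application uses $R$ colors that have been neither used nor discarded.

*There are enough colors.* At most $2\Lambda d(x)$ ends of strands assigned to $K$ lie in a piece $x$. By (a), the expected number of fresh requests with an approach visiting a given piece is at most $8p\Lambda B^2\le1$. W.h.p. the number is at most $\Lambda$. By Theorem 3.3, only $\tilde O(1)$ further fresh requests visit that piece on access walks.

An inherited request yields at most one request in each piece. Hence the number of inherited requests grows *additively* by $\tilde O(1)$ per level, and it is bounded by some $\iota=\tilde O(1)$. Note that $R$ does not depend on $\iota$.

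Processing $K$ creates at most $(\iota+1)R$ links that meet a given piece. Rerouting at $K$ adds nodes only inside $\hat K$, and only to links that already meet $\hat K$. In particular, every link stays inside the cluster at which it was created. It follows that each cluster meets at most
$$m_0=(\iota+1)R\log_2n=\tilde O(1)$$
links created at its proper ancestors. Thus $h\ge12m_0^2+(\iota+1)R$ colors suffice.

*Inherited requests are small.* Consider a node that occurs in a gap in a piece $x$. It is one of the following:

- a node of an inherited request at $K$;
- one of at most $2\Lambda B$ strand ends;
- one of at most $B$ ports;
- the node representing the stations of $x$;
- one of at most $h$ link ends.

So the number of nodes in inherited requests also grows additively, and it remains polylog. A request with $m$ pairs has derived requests in at most $mB^2$ pieces. Hence the inherited requests at $K$ together reach only polylog many pieces.

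*The new trees.* Give net $i$ its key nodes, its one-node strands, the projections of its links, and every $v$ for which it owns a request at $\{v\}$. By induction from the leaves, these nodes connect each pair of each of its requests. They therefore contain a tree for $N_i$.

*The watched sets.* Let $\mathcal A(K)$ consist of the owners of inherited requests at $K$, and the owners of links that meet $\hat K$ and were created at proper ancestors of $K$. If $K=\{v\}$, add the nets of $I$ whose original trees contain $v$. Then $|\mathcal A(K)|\le\iota+m_0+\Lambda$. Net $i$ watches the following sets.

- $\mathcal A(\{v\})$, for each of its key nodes and one-node strands $v$.
- $\mathcal A(x)$, whenever $i$ has a fresh request at $K$ and the piece $x$ of $K$ receives a request derived from it *or from any inherited request at $K$*.

Each net has fewer than $2r$ strands, so it watches $r\,\mathrm{poly}\log n$ sets.

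Suppose that the new trees of $A$ share $v$, and $|A|\ge3$. For each net of $A$, fix one reason why it contains $v$. If some reason is a key node or a one-node strand, that net watches $\mathcal A(\{v\})\supseteq A$.

Otherwise each reason is a link or a request at $\{v\}$. Trace each one back, through derived requests, to a fresh request at a cluster containing $v$. Let $K$ be the smallest of these clusters, let $i\in A$ own a fresh request there, and let $x$ be the piece of $K$ containing $v$. Each reason either passes through an inherited request at $x$, or is a link created at $K$ or above. So $A\subseteq\mathcal A(x)$.

At most two of the reasons are links, because links are disjoint in $\hat G$. Hence some reason passes through a request at $x$. If that request is derived from a fresh request at $K$, its owner watches $\mathcal A(x)$. If it is derived from an inherited request, then $i$ watches $\mathcal A(x)$. □

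**Proof of Theorem 1.1:** Find a solution $f$ of value $\Omega(\mathrm{OPT}/\log n)$. Since nets are nonempty, $\sum_Tf_i(T)\le1$ for each $i$. Independently for each net choose at most one tree, taking $T$ with probability $f_i(T)$. W.h.p. the congestion is at most $\Lambda$. Apply Theorem 1.3 to the nets that received a tree.

Let $m$ be a polylog bound such that each net watches at most $rm$ sets, each of size at most $m$. Mark each net of $I$ independently with probability
$$\theta=m^{-1}(2rm)^{-1/c}.$$
Output each marked net unless it watches a set containing $c$ other marked nets. A marked net is rejected with probability at most $rm(\theta m)^c=1/2$.

If $c+1\ge3$ output trees shared a node, one of their nets would watch a set containing the other $c$. So the congestion is at most $c$. The expected weight is $\Omega(p\theta\,\mathrm{OPT}/\log n)$. The failure events change this negligibly, since $w_i\le\mathrm{OPT}$ for each routable net. Repeating polynomially many times and keeping the best output gives the theorem. □

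**Remark 3.5.** *Theorem 1.1 also holds with edge congestion: give each terminal of each net a private pendant edge and pass to the line graph. It also holds when a net is a collection of groups, with $r$ terminals in total, each of which must be connected, and a net counts once at each node it uses. The proof only reconnects strands, and [20] covers Steiner forests.*

**Proof of Proposition 1.2:** We follow the reduction of [6] for packing programs. Let $F$ be a graph on $\{1,\dots,k\}$. Create a node $u_i$ for each $i$, and a node $v_Q$ for each $(c+1)$-clique $Q$ of $F$. Join $v_Q$ to $u_i$ for $i\in Q$. Net $i$ has weight 1 and consists of $u_i$ and its neighbors. Then $r\le k^c$ and $n=k^{O(c)}$. An independent set of $F$ is routable with congestion 1. A set routable with congestion $c$ contains no $(c+1)$-clique.

If $F$ is complete, the LP value is at least $k/(c+1)$, while only $c$ nets can be routed. This gives the gap.

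For each $\delta>0$, it is NP-hard to distinguish independence number at least $k^{1-\delta}$ from at most $k^\delta$ [30]. In the second case, Ramsey's theorem shows that at most $(k^\delta+1)^c$ nets can be routed. The ratio between the cases is $\Omega(k^{1-(c+1)\delta})$. Taking $\delta$ small proves the claim. □

## 4 Proof of Theorem 3.2 on building the colors

We use the additional parameters
$$M=h^3,\qquad t=M\Lambda^4,\qquad g=M^8,\qquad b=\frac{B}{h\Lambda^3},\qquad q=\frac{\Lambda^{10}}{B}.$$
Note that $b>g$. A piece $x$ is a *router* if $d(x)>g$.

### 4.1 Crossing inside a router

We use two facts about a piece $x$. First, for $2\le a\le d(x)$, we can partition $x$ into connected sets of port weight between $a$ and $4\Lambda a$. To do so, repeatedly remove a minimal heavy rooted subtree from a spanning tree, and merge the remainder with a neighboring part. Second, since $x$ is linked and degrees are at most $2\Lambda$:

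(∗) If $S_0\subseteq x$ and $X_1$ is a union of components of $x-S_0$, then $X_1$ or $x\setminus X_1$ has port weight at most $2\Lambda^3|S_0|$.

The next lemma adapts the argument of Reed and Wood [27].

**Lemma 4.1.** *If $x$ is a router, we can find in $\hat x$ a clique model with $t$ sets, each containing a copy of a port.*

**Proof:** Put $s=24t^6$. Since $t^7=\tilde O(M^7)$, there are disjoint connected sets $T_1,\dots,T_t\subseteq x$, each of port weight at least $5\Lambda^3s$. By (∗) and Menger's theorem, for each $a<a'$ there is a family of $s$ disjoint paths from ports in $T_a$ to ports in $T_{a'}$.

Suppose that every two families contain fewer than $12t^2s$ intersecting pairs of paths. Choose a random path from each family. Two chosen paths meet with probability less than $1/(2t^4)$, so all are disjoint with probability at least $1/2$. Put the sets $T_a$ in layer 1 and the paths in layer 2, and add each path to the set at which it starts. This is the required model.

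Otherwise, put two families with at least $12t^2s$ intersecting pairs in different layers. Their intersection graph has at least $\beta=6t^2$ times as many edges as nodes. It suffices to find a $K_t$ minor in this graph, since each path contains a port.

Delete nodes and edges, and contract edges, as long as this density is kept. Afterwards every edge lies in at least $\beta$ triangles, and some node has degree at most $2\beta$. Its neighborhood $N$ has between $\beta$ and $2\beta$ nodes and minimum degree at least $\beta$. Among any three nodes of $N$, two have at least $\beta/3$ common neighbors. The pairs with fewer common neighbors thus form a triangle-free graph on at least $t^2$ nodes. It has an independent set of size $t$, given by a neighborhood or by greedy selection. Join these $t$ nodes pairwise through distinct common neighbors. □

Partition each router into connected *tiles* of port weight between $t$ and $4\Lambda t$. Any other piece is a single tile. Every tile has port weight at most $g$, and has one copy in each layer.

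**Lemma 4.2.** *Let $Z$ be a set of at most $M$ nodes of $\hat x$, where $x$ is a router. We can find a clique model in $\hat x$ that has, for each tile copy $Q$ meeting $Z$, a separate set containing $Z\cap Q$.*

**Proof:** Take the model of Lemma 4.1. Let $(A,A')$ be a separation of $\hat x$ of minimum order that cuts off $Z$. Let $S=A\cap A'$, so $|S|\le M$, and let $S_0$ be the projection of $S$. The sets of the model that avoid $S$ lie in $A'\setminus A$, and there are at least $t-M$ of them. By minimality, Lemma 2.4 applies inside $A'$. It gives a clique model $(Y_s)_{s\in S}$ there, with $s\in Y_s$.

We claim that no tile copy lies in $A\setminus A'$. Let $X_1$ be the set of nodes outside $S_0$ whose copies lie in $A\setminus A'$. It is a union of components of $x-S_0$. At least $t-2M$ sets of the first model avoid $\hat S_0$, so $x\setminus X_1$ has port weight at least $(t-2M)/2$. A tile copy in $A\setminus A'$ would give $X_1$ port weight at least $t-2\Lambda M$. This contradicts (∗).

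Hence each node of $Z\cap Q$ can walk inside $Q\cap A$ until it first meets $S$. Give $Q$ these walks, together with the sets $Y_s$ for $s\in S\cap Q$. □

### 4.2 Hubs and wires

Divide the volume of each piece $x$ with $d(x)\ge b$ equally into $\lfloor d(x)/b\rfloor$ *slots*. Among the other pieces, choose a maximal family of disjoint *groups*, each connected in $\Gamma$ and of volume in $[b,2b)$. Slots and groups are the *hubs*; each has volume in $[b,2b)$. The remaining pieces form components of volume less than $b$. Give each hub an independent uniform color in $\{1,\dots,h\}$.

Run the lazy walk from $x$ for a number of steps uniform in $\{\Lambda,\dots,2\Lambda\}$. If it ends at a piece with slots, select one uniformly. Let $A_j(x)$ be the probability that it ends in a hub of color $j$.

By Lemma 3.1(1), a walk that is in a remaining component at time $\Lambda$ is in the same component at time $2\Lambda$ with probability at most $2b/B$. It can leave only through a hub. So the walk ends in a hub with probability at least $1/(4\Lambda)$. Any one hub contributes at most $4b/B$ to this probability. Chernoff bounds over the coloring show that w.h.p.
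$$\frac1{8\Lambda h}\le A_j(x)\le\frac2h\qquad\text{for all }x,j.\tag{1}$$

Similarly, consider $d(y)$ times the probability that a walk of fixed length at most $2\Lambda$ from $y$ ends in a hub of color $j$. Its mean is at most $B/h$. By reversibility each hub contributes at most $2b$. So w.h.p. it is at most $2B/h$, for all $y$, $j$ and all such lengths.

A *$j$-walk* from $x$ is the above walk conditioned on ending in a hub of color $j$. Let $\mu^j_x$ be the law of that hub. The measure $d$ is stationary. Together with (1) and the preceding paragraph, this gives the following for every piece $y$, edge $e$, and hub $\sigma$ of color $j$:
$$\sum_xd(x)\Pr[\text{$j$-walk from $x$ visits }y]=O(\Lambda^2B),\tag{2}$$
$$\sum_xd(x)\Pr[\text{$j$-walk from $x$ uses }e]=O(\Lambda^2h),\tag{3}$$
$$\frac{B}{2\Lambda^3}\le\sum_xd(x)\mu^j_x(\sigma)\le B.\tag{4}$$
As $\mathrm{vol}(\Gamma)>B^2$, (4) shows that each color has at least two hubs.

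**Lemma 4.3.** *If $\sum_xd(x)\mu_x(\sigma)\ge\lambda$ for every $\sigma$, where $\lambda\le B$, then every cut of $\Gamma^\mu$ has weight at least $\lambda/(8\Lambda)$.*

**Proof:** Fix a cut $S$. Put $f(x)=\mu_x(S)$ and $X=\{x:f(x)>1/2\}$. We have $\rho^\mu_S(x,y)\ge\min\{f(x),1-f(x)\}$ for all $y$. If $\mathrm{vol}(X)\le\lambda/2$, then $\sum_{x\notin X}d(x)f(x)\ge\lambda/2$, and so $\Gamma^\mu(S)\ge\lambda/4$. The case $\mathrm{vol}(\bar X)\le\lambda/2$ is symmetric. Otherwise Lemma 3.1(2) gives $\Gamma(X)\ge\lambda/(4\Lambda)$, and each edge leaving $X$ has $\rho^\mu_S\ge1/2$. □

Write $W_j=\Gamma^{\mu^j}$. By (4), its minimum cut is at least $B/(16\Lambda^4)$.

For each edge $xy$ of $\Gamma$ and each $j\le j'$, independently with probability $q$, create a *$(j,j')$-wire*. It consists of $xy$, a $j$-walk from $x$ and an independent $j'$-walk from $y$, and it joins the two hubs at which these walks end. A wire *uses* the tiles that contain ends of its edges; there are $O(\Lambda)$ of them. Two wires *conflict* if they use a common tile. A wire *survives* if it conflicts with no other wire.

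**Lemma 4.4.** *W.h.p., for every $j$ and every cut $S$ of $W_j$, at least $qW_j(S)/4$ surviving $(j,j)$-wires cross $S$. Moreover, for all $j<j'$, some $(j,j')$-wire survives.*

**Proof:** By (3), the expected number of wires using a given tile is $O(qh^2\cdot g\Lambda^2h)\le1/h$. So w.h.p. each tile is used by at most $\Lambda$ wires, and each wire conflicts with $O(\Lambda^2)$ others.

Fix $j$ and $S$, and let $m=qW_j(S)\ge\Lambda^6/16$. At least $m/2$ wires of type $(j,j)$ cross $S$, except with probability $e^{-m/8}$. The expected number of conflicting pairs that include such a wire is $\eta=O(m\Lambda/h)$.

Put $s=\lceil m/\Lambda^3\rceil$. By independence, the probability that there are $s$ such pairs with no wire in common is at most $\eta^s/s!\le e^{-s}$; compare [13]. If this does not happen, every crossing wire that fails to survive is one of fewer than $2s$ wires, or conflicts with one of them. Then only $O(\Lambda^2s)\le m/4$ crossing wires are lost.

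For a cut of weight $a$ times the minimum, the failure probability is $e^{-\Omega(a\Lambda^3)}$. Karger's bound allows a union bound over all cuts. The same argument, applied to all $(j,j')$-wires, proves the second statement. □

By (2) and (4), w.h.p. each piece is visited by $\tilde O(1)$ wires of each type, and each hub is an end of $\tilde O(1)$ wires of each type. Discard the wires that do not survive, and give color $j$ to every $(j,j')$-wire.

The *core* of a group is a minimal subtree of the group containing the ends of all wires at that hub. It has $\tilde O(h^2)$ leaves and takes the color of the hub. The core of a slot is its piece. Choose a root piece in each core.

Place the edges of the cores in layer 1 and the edges of the wires in layer 2. Each tile copy then contains edge ends of at most one color. Each piece contains $\tilde O(h^2)\le M$ such ends.

In a router, apply Lemma 4.2 to these ends, and unite the resulting sets of equal color. In any other piece, give its layer 1 copy to the core containing it and its layer 2 copy to the wire using it, whenever these exist. Again unite equal colors. Each piece now has at most one connected set of each color, and its sets are pairwise adjacent.

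Every piece of a core has a set of the core's color. For a core with one piece this holds because, by Lemma 4.4, each hub of color $j$ is an end of a $(j,j)$-wire.

Let $C_j$ be the union of the sets of color $j$. By Lemma 4.4, the $(j,j)$-wires connect all hubs of color $j$, so $C_j$ is connected. For $j<j'$, a $(j,j')$-wire ends in a piece containing sets of both colors. Hence $C_1,\dots,C_h$ is a clique model.

### 4.3 Stations and flows

Make each of the $d(x)$ edge ends at a piece $x$ a station located at $x$, independently with probability $\Lambda/B$. For a piece $y$, put
$$N(y)=\sum_zP^\Lambda(z,y)/d(y),$$
where $z$ ranges over the stations. Its mean is $\Lambda/B$, and its terms are at most $2/B$. So w.h.p. it lies within a factor 2 of its mean. Define $\nu_y(z)=P^\Lambda(z,y)/(d(y)N(y))$. Then
$$\frac{B}{2\Lambda}P^\Lambda(z,y)\le d(y)\nu_y(z)\le\frac{2B}{\Lambda}P^\Lambda(z,y).\tag{5}$$

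The approach from $y$ samples $z\sim\nu_y$, and reverses a $\Lambda$-step walk from $z$ conditioned to end at $y$. By (5) and Lemma 4.3, $\Gamma^\nu$ has minimum cut $\tilde\Omega(B)$ and degrees at most $B$. By (5) and stationarity, the sum in (a) is at most $(2B/\Lambda)(\Lambda+1)d(y)\le4B^2$. This proves (a), and the bound on tokens in (c).

The access walk of a station $z$ for color $j$ is an independent $j$-walk from $z$. If it ends in a group, we continue it by a path in the group to the root of the core. The node $a_j(z)$ is a fixed node of color $j$ in the root piece. By (2), (4) and the sampling rate $\Lambda/B$, w.h.p. each piece and each hub receives $\tilde O(1)$ of these walks. This proves (b).

For a set $S$ of hubs of color $j$, let $S^*$ be the set of stations whose access walks end in $S$.

**Lemma 4.5.** *W.h.p., $\Gamma^\nu(S^*)=\tilde O(W_j(S))$ for all $j$ and $S$.*

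**Proof:** Write $\rho=\rho_S^{\mu^j}$. For a station $z$, sample $y\sim P^\Lambda(z,\cdot)$ and a new $j$-walk from $y$. Let $o_z$ be the probability that $S$ separates the hub of this walk from the hub of the access walk of $z$. By the triangle inequality and (5),
$$\Gamma^\nu(S^*)\le W_j(S)+\frac{2B}{\Lambda}\sum_zo_z .$$

We have $\rho(x,x)\le2\rho(x,y)$ for each neighbor $y$ of $x$. Hence $\sum_{x,y}d(x)P(x,y)\rho(x,y)\le3W_j(S)$. The corresponding sum for $P^\Lambda$ is at most $3\Lambda W_j(S)$.

Now take the stations and their access walks to be random. Then $\sum_zo_z$ is a sum of independent variables in $[0,1]$, one for each edge end, with mean at most $3\Lambda^2W_j(S)/B$. It exceeds $\Lambda^6W_j(S)/B$ with probability at most $2^{-\Lambda^6W_j(S)/B}$. The minimum cut of $W_j$ is at least $B/(16\Lambda^4)$, so Karger's bound finishes the proof. □

It remains to prove (c). Orient each pair of $D$ towards its token of larger value. Place a unit supply at the hub of each tail and a unit demand at the hub of each head. By Lemmas 4.5 and 4.4, the net supply in a set $S$ of hubs is at most
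$$\kappa\Gamma^\nu(S^*)/B=\tilde O(\kappa)\,W_j(S)/B=\tilde O(\kappa)\cdot\#\{(j,j)\text{-wires crossing }S\}.$$
So the supplies can be routed to the demands with flow $\tilde O(\kappa)$ on each wire.

Let $J$ be the subgraph of $\Gamma$ formed by the cores and wires of color $j$. Carry the flow along the wires, and inside each hub along its core, with supplies and demands at the roots. Each piece then carries flow $\tilde O(\kappa)$.

Scale the flow down so that each piece carries at most one unit. Consider the flow problem in $J$ with unit node capacities, in which each token is used at most once, a head $v$ earns $y_v$, and a tail $u$ earns $-y_u$. The scaled flow earns $\tilde\Omega(1/\kappa)\sum_{uv\in D}|y_u-y_v|$. An integral optimum earns at least as much. It consists of node-disjoint paths in $J$ that match tails to heads. Lift these paths to $C_j$ through the connected set of color $j$ in each piece. This proves (c) and completes the proof of Theorem 3.2. □

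## 5 Proof of Theorem 3.3 on routing through the colors

It suffices to join an $\tilde\Omega(1)$ fraction of the pairs using $\tilde O(1)$ colors. The remaining pairs are still $\kappa$-light, so $\tilde O(1)$ repetitions with new colors join them all.

Let $m=|D|$. We build a graph $Y$ on the $2m$ tokens, adding one matching in each round. Each token $u$ carries a distribution $\pi_u$ on the tokens, initially concentrated at $u$. Call a pair $uv\in D$ *close* if $\|\sqrt{\pi_u}-\sqrt{\pi_v}\|_2\le1$. We stop when at least half of the pairs are close.

Otherwise, choose a standard Gaussian vector $\xi$ and put $y_u=\langle\xi,\sqrt{\pi_u}\rangle$. With constant probability,
$$\sum_{uv\in D}|y_u-y_v|=\Omega(m),\qquad |y_u-y_v|\le\sqrt\Lambda\,\|\sqrt{\pi_u}-\sqrt{\pi_v}\|_2\ \text{ for all tokens }u,v.$$
Resample until both conditions hold. Apply Theorem 3.2(c) with a new color, and add the resulting matching to $Y$. The matching has at most $m$ edges, so the Cauchy–Schwarz inequality gives
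$$\sum_{uv\text{ matched}}\|\sqrt{\pi_u}-\sqrt{\pi_v}\|_2^2=\tilde\Omega(m).$$

For each matched pair, replace $\pi_u$ and $\pi_v$ by their average $\bar\pi$. The sum of their entropies rises by
$$\mathrm{KL}(\pi_u\|\bar\pi)+\mathrm{KL}(\pi_v\|\bar\pi)\ \ge\ \|\sqrt{\pi_u}-\sqrt{\bar\pi}\|_2^2+\|\sqrt{\pi_v}-\sqrt{\bar\pi}\|_2^2\ \ge\ \tfrac12\|\sqrt{\pi_u}-\sqrt{\pi_v}\|_2^2 .$$
The total entropy is at most $2m\ln(2m)$. Hence we stop after at most $R_0=\tilde O(1)$ rounds.

The distribution $\pi_u$ is the law of the end of the following walk from $u$. Go through the matchings from last to first, and cross the available edge, if any, with probability $1/2$. Each step is doubly stochastic. So the walks from all tokens together use each edge of $Y$ once in expectation.

For a close pair we have $\sum_a\sqrt{\pi_u(a)\pi_v(a)}\ge1/2$. By Cauchy–Schwarz, $\sum_a\min\{\pi_u(a),\pi_v(a)\}\ge1/8$. Joining walks with equal ends gives a flow of value $1/8$ for each close pair, on paths with at most $2R_0$ edges. These flows have total value at least $m/16$ and put load at most 1 on each edge.

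Now repeatedly choose an unjoined pair that has a path of at most $2R_0$ unused edges in $Y$, and join it along that path. Each choice destroys at most $2R_0+1$ units of the flow. So we join $\Omega(m/R_0)$ pairs on edge-disjoint paths of $Y$.

Each edge of $Y$ is a hop, and it is used at most once. Links of different colors are disjoint, and no piece meets two links of the same color. In a given color, an access walk belongs to at most $\kappa$ hops, and each piece is visited by $\tilde O(1)$ access walks. Summing over the $\tilde O(1)$ colors gives the stated bounds. □
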